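# Exactly Optimal Noise for Pufferfish Privacy: A Wiener–Hopf Solution for One Secret Pair at High Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pufferfish mechanisms usually scale Laplace noise to a transport distance between two priors. This guarantees privacy but does not tell how much noise is needed. We find the optimal noise exactly in three settings.

For almost every pair of priors on $\{0,\dots,D\}$ and every sufficiently small $\epsilon$, one explicit noise is optimal among all $\epsilon$-private additive noises, for all convex losses at once. Its variance is a sum over complex zeros of two polynomials. It equals $2\mu^2/\epsilon^2+O(1)$, where $\mu$ is the difference in mean.

The same method gives the optimal noise for hiding a user's presence in a sum. If the user's data are nonnegative with a nonincreasing density and finite variance, then for every $\epsilon$ it is optimal to add a geometric number of fake users and subtract an exponential variable.

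For noise calibrated to Gaussian priors whose means differ by $\mu$ and whose variances differ by $s^2$, let $\epsilon\le1/2$ and $\epsilon<\mu^2/(2s^2)$. Our noise then has minimum variance if and only if $\epsilon\le2\pi^2s^2/\mu^2$. The case $\mu=0$ is solved for all $(\epsilon,\delta)$.

## I. Introduction

A published number often depends on an attribute that should stay secret. Pufferfish privacy [2] models this by giving the data one prior distribution under each secret. It requires the resulting distributions of the release to agree within a factor $e^\epsilon$. Differential privacy (DP) [3] is the case of point-mass priors.

For scalar queries under DP, the best noise is known. It is geometric for counts [4] and staircase-shaped for real values [5]. For random priors, the literature offers sufficient conditions. These couple the two priors and scale Laplace noise to the distance over which the coupling moves mass. Ding [1] applied this method to Gaussian priors, summation queries and Gaussian mixture models (GMMs). That paper asks how far the noise can be reduced, for example by a better coupling.

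Our answer uses no coupling. Let $M_P$ and $M_Q$ be the moment generating functions of the priors, where $P$ has the larger mean. The relevant objects are the complex solutions of
$$
M_P(t)/M_Q(t)=e^{\pm\epsilon}. \tag{1}
$$
The real solutions limit how fast the tails of a private noise can decay. The complex solutions determine the minimum variance in Theorem 1 and the sharp threshold in Theorem 3.

### A. Our Contributions

1. For almost every pair of priors on $\{0,\dots,D\}$ and small $\epsilon$, we construct a private noise of which every other private noise with a finite mean is a mean-preserving spread, up to translation. We give its generating function and its variance (Theorem 1).

2. We do the same for a user's presence in a summation query, under a condition on the density of that user's data (Theorem 2). The condition holds for all $\epsilon$ if the density is nonincreasing on $(0,\infty)$ and the data are nonnegative with finite variance. It holds for small $\epsilon$ for every GMM with nonzero mean. If the adversary may know the other users' data, no randomized function of the sum has smaller worst-case mean squared error.

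3. For noise calibrated to the differences in mean and variance of Gaussian priors, we prove the two exact results in the abstract (Theorems 3 and 5). For all parameters, we give an elementary noise whose variance is within $s^2+\mu^2/6$ of the minimum (Theorem 4).

4. For any family of secret pairs with uniformly bounded exponential moments, we determine the best privacy level attainable with a given exponential tail. If some pair has different means, we also find the leading term of the minimum variance as $\epsilon\to0$ (Theorem 6).

### B. Related Works

The Wasserstein and Kantorovich mechanisms [6], [7] use the Laplace scale $W_\infty/\epsilon$. Yang et al. [8] reduce this scale on finite alphabets. By Jensen's inequality, their scale is still at least $W_1/\epsilon$. For the presence of a user with data $Z$, Ding et al. [9] use the scale $b$ that solves $\mathbb Ee^{|Z|/b}=e^\epsilon$. Rényi versions appear in [10]–[12], and calibration to the mean for translated priors appears in [13]. These works fix a noise family and calibrate it. We know of no earlier exact optimum over all noise distributions for the priors treated here.

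We borrow several ideas. Linear programming is the basis of the optimality proof in [4], and averaging over translations is the Hunt–Stein argument. The Wiener–Hopf and Spitzer–Baxter identities are classical [14]. Sums of a random walk maximum and an independent minimum occur in [15], and the factorization is used for optimal stopping in [16]. The iteration in Theorem 5 resembles the recursion for canonical noise distributions [17]. Geometric sums and moment generating functions are used to create stochastic dominance by independent noise in [18], [19], and Theorem 6(a)–(b) is a privacy analogue of that work. The positivity argument in Appendix D uses the canonical equation of infinite divisibility [20].

### C. Notation

Convolution of measures is written by juxtaposition, and $I$ is the unit mass at $0$. For a measure $\pi$ and a function $g$, put
$$\pi[g](x)=\int g(x+y)\,\pi(dy).$$
Then $(\pi\pi')[g]=\pi[\pi'[g]]$. We write $\mathcal G(\mu,s^2)$ for the Gaussian law and $\mathcal E,\mathcal E_1,\dots$ for independent standard exponential variables. All data are scalar.

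### D. Organization

Section II states the problem. Sections III–VI treat finite alphabets, summation queries, Gaussian priors and families of priors. Section VII gives examples. Proofs are in the appendices.

## II. Preliminaries

Fix an adversary and a secret pair $(s_i,s_j)$. Let $P$ and $Q$ be the priors of the data $X$ under the two secrets. The release is $Y=X+N$, where the noise $N$ is independent of $X$ and has law $\nu$.

**Definition 1.** The noise is $(\epsilon,\delta)$-*private* for $(P,Q)$ if, for every Borel set $\Omega$,
$$(\nu P)(\Omega)\le e^\epsilon(\nu Q)(\Omega)+\delta,$$
and the same holds with $P$ and $Q$ exchanged. It is $\epsilon$-*private*, or simply *private*, if this holds with $\delta=0$.

### A. Privatization mechanism

Define the signed measures $A=e^\epsilon Q-P$ and $B=e^\epsilon P-Q$. A noise is private exactly when
$$
\nu A\ge0\quad\text{and}\quad\nu B\ge0. \tag{2}
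$$
Let $V$ be the infimum of the variance over all private noises. Translating a noise does not affect its privacy, so a noise can be centered before use.

Write $N'\preceq N$ if $\mathbb E\ell(N'-\mathbb EN')\le\mathbb E\ell(N-\mathbb EN)$ for every convex $\ell$. A private noise $N^*$ is *least* if $N^*\preceq N$ for every private $N$ with finite mean. A least noise with finite variance is the unique minimizer of the variance, up to translation.

When the data may carry an arbitrary offset, it suffices to consider additive noise.

**Lemma 1.** Let $\mathcal M$ be a randomized map that is $\epsilon$-private for every common translate of $(P,Q)$. Then $\sup_x\mathbb E(\mathcal M(x)-x)^2\ge V$.

### B. Optimality certificates

**Lemma 2.**

(a) Let $P$, $Q$ and a private noise $N$ have finite $j$th moments. Let $g,k\ge0$ be $O(1+|x|^j)$. If $A[g]+B[k]=\ell-v$ holds $\nu$-almost everywhere, then $\mathbb E\ell(N)\ge v$.

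(b) Let $N$ and $N^*$ have finite means. Suppose that $\mathbb E\ell(N)\ge\min_c\mathbb E\ell(N^*+c)$ for every convex Lipschitz $\ell$ for which the minimum is attained. Then $N^*\preceq N$.

We look for a law $\nu^*$ such that $\alpha=\nu^*A$ lives on the negative half-line and $\beta=\nu^*B$ lives on the nonnegative one. Its privacy loss equals $\pm\epsilon$ at every output. Finding it is a Wiener–Hopf problem.

The certificate then splits into two one-sided problems. Suppose that $L=\nu^*[\ell]$ is minimized at $0$, and put $L_\pm=(L-L(0))\,\mathbb 1\{\pm x>0\}$. We solve
$$
\alpha[g]=L_+,\qquad \beta[k]=L_-. \tag{3}
$$
Adding these gives $\nu^*[A[g]+B[k]]=\nu^*[\ell-L(0)]$. If $\nu^*$ acts injectively, then
$$
A[g]+B[k]=\ell-L(0). \tag{4}
$$
The main work is to prove that $g$ and $k$ are nonnegative.

## III. Finite-Alphabet Priors

Let $P$ and $Q$ be supported on $\{0,\dots,D\}$, and identify measures with their generating functions. Let $\mathcal Z$ consist of the zeros of $A(z)$ outside the unit circle and the zeros of $B(z)$ inside it, with multiplicity. With $z=e^t$, these zeros correspond to solutions of (1).

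**Theorem 1.** Assume that $\mu=P'(1)-Q'(1)>0$ and that $P(z)\ne Q(z)$ whenever $|z|=1$ and $z\ne1$. There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$,
$$
\mathbb E z^{N^*}=\prod_{\zeta\in\mathcal Z}\frac{1-\zeta}{z-\zeta},\qquad |z|=1, \tag{5}
$$
defines an integer-valued noise that is least among all real-valued private noises. In particular,
$$
V=\sum_{\zeta\in\mathcal Z}\frac{\zeta}{(1-\zeta)^2}=\frac{2\mu^2}{\epsilon^2}+O(1)\qquad(\epsilon\to0). \tag{6}
$$
Suppose that finitely many further pairs $(\tilde P,\tilde Q)$ on the alphabet must also be protected. If, for each of them, the Laurent coefficients of $(\tilde P-\tilde Q)/(P-Q)$ on the unit circle have absolute sum below $1$, then $N^*$ remains private, and hence least, for small $\epsilon$.

Up to exchanging $P$ and $Q$, the assumptions hold for almost every pair. They fail only if $(P-Q)/(z-1)$ vanishes on the circle, and then its resultant with its reversal is zero.

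By (6), the sensitivity that matters at high privacy is the difference in mean. Both $W_1$ and $W_\infty$ can exceed it by an arbitrarily large factor.

### A. Special case: geometric mechanism for differential privacy

For $P(z)=z$ and $Q(z)=1$, we have $\mathcal Z=\{e^\epsilon,e^{-\epsilon}\}$. Formula (5) is then the geometric mechanism of [4], with variance $2e^\epsilon/(e^\epsilon-1)^2$.

## IV. Summation Query

Let $X$ be a sum over independent users, and let the secret be whether one user is present, as in [1], [9]. That user's data $Z$ have law $P$, and the sum of the others has an arbitrary law $R$. A noise protects $(PR,R)$ for every $R$ if and only if it protects $(P,I)$. So we take $Q=I$. Since $R$ may be any point mass, Lemma 1 applies.

Assume that $Z$ has a density $p$ and finite variance, and that
$$
\mathbb Ee^{-t_0Z}<e^{-\epsilon}\quad\text{for some }t_0>0. \tag{7}
$$
Let $\theta$ be the unique solution of $\mathbb Ee^{-\theta Z}=e^{-\epsilon}$ in $(0,t_0)$. Let $S_n$ be the sum of $n$ independent copies of $Z$. Define
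$$
N^*=M-\mathcal E/\theta, \tag{8}
$$
where $M$ is an independent compound Poisson variable with jump intensity
$$\sum_{n\ge1}\frac1n\,e^{-\epsilon n\operatorname{sgn}x}\,\Pr(S_n\in dx).$$

**Theorem 2.** Under these assumptions:

(a) $N^*$ is private, and
$$
\operatorname{Var}N^*=\frac1{\theta^2}+\sum_{n\ge1}\frac1n\,\mathbb E\big[S_n^2\,e^{-\epsilon n\operatorname{sgn}S_n}\big]. \tag{9}
$$

(b) $N^*$ is least if
$$
p(x)\ge\theta\int_0^\infty p(x+y)e^{-\theta y}\,dy\quad\text{for almost every }x>0. \tag{10}
$$

(c) If $\mathbb E|Z|^3<\infty$, then $\operatorname{Var}N^*-V$ stays bounded as $\epsilon\to0$, whether or not (10) holds.

**Corollary 1.**

(a) Let $Z\ge0$ have finite variance and a nonincreasing density on $(0,\infty)$. For every $\epsilon>0$, the least noise is
$$N^*=Z_1+\dots+Z_G-\mathcal E/\theta.$$
Here the $Z_i$ are copies of $Z$, $\Pr(G=n)=(1-e^{-\epsilon})e^{-\epsilon n}$ for $n\ge0$, and all variables are independent.

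(b) Let $P$ be a finite GMM with positive component variances and positive mean. Then (8) is least for all sufficiently small $\epsilon$. A negative mean is handled by reflection.

## V. Gaussian Priors

Let $P=\mathcal G(\mu_i,\sigma_i^2)$ and $Q=\mathcal G(\mu_j,\sigma_j^2)$. Put $s^2=\sigma_i^2-\sigma_j^2>0$ and $\mu=\mu_i-\mu_j$. By reflection, assume $\mu\ge0$.

A law $\nu$ protects $(P,Q)$ exactly when $\nu Q$ protects $(\mathcal G(\mu,s^2),I)$. Let $V_0$ be the minimum variance for the latter pair. Then
$$
V_0-\sigma_j^2\le V\le V_0. \tag{11}
$$
Moreover, a noise protects all Gaussian pairs with differences $(\mu,s^2)$ if and only if it protects $(\mathcal G(\mu,s^2),I)$, as one sees by letting $\sigma_j\to0$. So $V_0$ is the exact cost of calibrating to the differences in mean and variance. The three theorems below concern this pair, with $Z\sim\mathcal G(\mu,s^2)$.

**Theorem 3.** Let $\epsilon<\mu^2/(2s^2)$, so that (7) holds, and let $\epsilon\le1/2$. The noise (8) has minimum variance if and only if
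$$\epsilon\le2\pi^2s^2/\mu^2.$$
In that case $V_0$ is given by (9).

The next result covers all parameters. Measure $X$ in units of $s$, so that $s=1$, and put $\lambda_\pm=\sqrt{|\mu^2\pm2\epsilon|}$. If $2\epsilon\le\mu^2$, let
$$
N^\circ=\frac{\mathcal E_1}{\lambda_+-\mu}-\frac{\mathcal E_2}{\mu-\lambda_-}-\frac{\mathcal E_3}{\mu+\lambda_-}.
$$
Otherwise put $r=\lambda_-^{-1}\arctan(\lambda_+/\lambda_-)$, and let $N^\circ$ have density proportional to
$$
e^{\mu x}\times\begin{cases}\cos(\lambda_-x),&|x|\le r,\\ \cos(\lambda_-r)\,e^{-\lambda_+(|x|-r)},&|x|>r.\end{cases}
$$

**Theorem 4.** For $s=1$ and all $\mu\ge0$ and $\epsilon>0$, the noise $N^\circ$ is private and
$$\operatorname{Var}N^\circ-1-\mu^2/6\le V_0\le\operatorname{Var}N^\circ.$$

For $\mu=0$, direct integration gives $\operatorname{Var}N^\circ=\pi(\pi+8)/(32\epsilon)$. In this case the exact optimum is also known, even for $\delta>0$. Put
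$$\Psi(u)=\min\{e^\epsilon u+\delta,\ 1-e^{-\epsilon}(1-\delta-u),\ 1\}.$$
Starting from $N_0=0$, define symmetric variables $N_n$ by
$$\Pr(|N_{n+1}|\le r)=\Psi\big(\Pr(|N_n+Z|\le r)\big),\qquad r\ge0,$$
where $Z$ is independent of $N_n$.

**Theorem 5.** Let $\mu=0$, $\epsilon>0$ and $0\le\delta<1$. Then $N_n$ converges in law to an $(\epsilon,\delta)$-private noise $N_\infty$. Every $(\epsilon,\delta)$-private noise $N$ satisfies $\Pr(|N|\le r)\le\Pr(|N_\infty|\le r)$ for all $r\ge0$.

## VI. GMM Priors and Many Secret Pairs

Now let the noise protect every pair in a family $\mathcal F$, which collects all adversaries and secret pairs. Let $V$ refer to the whole family. Assume that, for each $t$, $\mathbb Ee^{t|X|}$ is bounded over the priors in $\mathcal F$. Every finite family of GMMs qualifies. Put
$$
\epsilon(b)=\sup_{(P,Q)\in\mathcal F}\ \max_{|t|\le1/b}\Big|\log\frac{M_P(t)}{M_Q(t)}\Big|.
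$$
Let $m_b$ be the supremum of $\mathbb E[X^2e^{tX}]/\mathbb Ee^{tX}$ over the priors and over $|t|\le1/b$. It is finite.

**Theorem 6.**

(a) If an $\epsilon$-private noise has $\mathbb Ee^{t|N|}<\infty$ for all $t<1/b$, then $\epsilon\ge\epsilon(b)$.

(b) Laplace noise of scale $b$ plus independent $\mathcal G(0,w^2)$ noise is $\big(\epsilon(b)+m_b/(2w^2)\big)$-private.

(c) Let $\Delta>0$ be the supremum of the absolute differences in mean over $\mathcal F$. Then $\epsilon^2V\to2\Delta^2$ as $\epsilon\to0$.

**Remark 1.** Part (a) shows that the weighted-average calibration of [1, Corollary 2] fails in general. Take two components with equal weights and unit variances, with means $(1,3)$ under $P$ and $(0,0)$ under $Q$. That calibration allows $b=2/\epsilon$. But $\log(M_P/M_Q)=2t+\log\cosh t$, which exceeds $\epsilon$ at $t=\epsilon/2$.

## VII. Examples

The table compares variances for pure $\epsilon$-privacy. Asymptotic entries are for $\epsilon\to0$.

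| Priors | Earlier Laplace calibration | Minimum over all noises |
|---|---|---|
| $P$ uniform on $\{0,3\}$, $Q$ the mass at $1$ | $8/\epsilon^2$ by [7]; at least $4.5/\epsilon^2$ by [8] | $0.5/\epsilon^2+O(1)$ |
| Presence, $Z$ standard exponential | $2e^{2\epsilon}/(e^\epsilon-1)^2$ by [9] | $2e^\epsilon/(e^\epsilon-1)^2$ |
| Presence, $p(x)=3(1+x)^{-4}$ on $x>0$ | no scale is private | $\theta^{-2}+\frac{4e^\epsilon-3}{4(e^\epsilon-1)^2}$ |
| Presence, $Z\sim\mathcal G(0,1)$ | $\sim4/(\pi\epsilon^2)$ by [9] | $\frac{\pi(\pi+8)}{32\epsilon}+O(1)$ |

In the third row, a private Laplace noise would force $Z$ to have an exponential moment, by the proof of Theorem 6(a).

## VIII. Discussion

### A. Remaining parameter ranges

Theorem 1 does not give an explicit $\epsilon_0$. The exact Gaussian optimum remains open for $\mu\ne0$ outside the range where Theorem 3 proves optimality. It also remains open for an individual pair with $\sigma_j>0$. In these cases, Theorem 4 and (11) give it only up to an additive term that does not depend on $\epsilon$.

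### B. Uncertain priors and non-additive mechanisms

The exact optima use the full privacy budget at every output, so they need the specified priors. When the priors are uncertain, Theorem 6 applies, but it is sharp only in the tail and in the leading term. Lemma 1 needs an arbitrary offset. If the location of the data is known, a non-additive mechanism may do better.

## IX. Conclusion

We solved the minimum noise problem for a pufferfish secret pair in three settings: generic finite alphabets at high privacy, presence in a sum under condition (10), and Gaussian calibration in the ranges of Theorems 3 and 5. When the means differ, the optimal noise in these settings comes from factoring $e^\epsilon Q-P$ and $e^\epsilon P-Q$.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $v$ be the supremum, and assume it is finite. Let $C$ be uniform on $[-T,T]$, and let $\nu_T$ be the law of $\mathcal M(C)-C$. Its second moment is at most $v$. So a subsequence converges weakly, as $T\to\infty$, to a law $\nu$ with second moment at most $v$.

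Let $X\sim P$ be independent of $C$. The laws of $(C+X,X)$ and $(C,X)$ differ by $o(1)$ in total variation. Hence the law of $\mathcal M(C+X)-C$ is within $o(1)$ of $\nu_TP$. The same holds for $Q$.

The privacy inequalities hold for each value of $C$, and therefore after averaging. Testing against nonnegative bounded continuous functions and passing to the limit gives (2). ∎

*Lemma 2.* For (a), Fubini's theorem and (2) give
$$\mathbb E\ell(N)-v=\int g\,d(\nu A)+\int k\,d(\nu B)\ge0.$$

For (b), center both variables. Let $\ell_0$ be convex and Lipschitz, and let $a$ be a subgradient at $0$ of $c\mapsto\mathbb E\ell_0(N^*+c)$. The hypothesis for $\ell(x)=\ell_0(x)-ax$ gives $\mathbb E\ell_0(N)\ge\mathbb E\ell_0(N^*)$. General convex functions follow by monotone convergence. ∎

## Appendix B. Proof of Theorem 1

*Zeros.* Choose $\varrho>1$ such that $(P-Q)/(z-1)$ has no zero in $\varrho^{-1}\le|z|\le\varrho$. Regard all polynomials as having degree $D$, with any missing zeros placed at infinity.

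As $\epsilon\to0$, the zeros of $A$ and of $B$ converge to those of $P-Q$. The simple zero at $1$ becomes a real zero $1+\epsilon/\mu+O(\epsilon^2)$ of $A$ and a real zero $1-\epsilon/\mu+O(\epsilon^2)$ of $B$. Call these two the principal zeros. Both belong to $\mathcal Z$. The other zeros of $A$ and $B$ can be paired so that paired zeros have the same limit, which lies outside the annulus.

*Formula (5) is a distribution.* The two principal factors generate a two-sided geometric law $\Gamma$ with $\Gamma_{l+1}/\Gamma_l=e^{O(\epsilon)}$. Hence, for any sequence with $|\pi_i|\le C\varrho^{-|i|}$,
$$
(\pi\Gamma)_l=\Big(\sum_i\pi_i+O(\epsilon)\Big)\Gamma_l\quad\text{uniformly in }l. \tag{12}
$$
The product of the remaining factors is uniformly bounded on the annulus, has real coefficients, and equals $1$ at $z=1$. So (12) applies to it and gives $\nu^*_l=(1+O(\epsilon))\Gamma_l>0$.

*Privacy.* In $\alpha=\nu^*A$, the outer zeros of $A$ cancel. In $\beta=\nu^*B$, the inner zeros of $B$ cancel. Therefore $\alpha(z)=z^{-1}\bar\alpha(1/z)$, and both $\bar\alpha(w)$ and $\beta(w)$ have the form
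$$c\,\frac{F(w)}{1-\gamma w}.$$
Here $0<\gamma<1$ and $\gamma\to1$. The function $F$ is a product of ratios $(1-aw)/(1-a'w)$ coming from paired zeros. So $F(0)=1$, and $F\to1$ uniformly on $|w|\le\varrho$.

The coefficients of $F(w)/(1-\gamma w)$ are $\gamma^l\sum_{i\le l}F_i\gamma^{-i}$. They are positive for small $\epsilon$, by Cauchy's estimates. Also $c>0$, because the total mass is $e^\epsilon-1$. This proves (2).

*Optimality.* By the same estimates, $1/((1-w)F(w))$ has positive bounded coefficients. So does $(1-\gamma w)/(1-w)$. Taking the product shows that
$$
\frac1{(1-w)^2\bar\alpha(w)}\ \text{ and }\ \frac1{(1-w)^2\beta(w)}\ \text{ have nonnegative coefficients of order }O(1+l). \tag{13}
$$

Let $N$ be private with finite mean, and let $\ell$ be as in Lemma 2(b). The priors are integer-valued, so (2) holds almost surely for the conditional law of $N$ given its fractional part. It therefore suffices to treat $N$ on one coset of $\mathbb Z$. After translating $N$ and $\ell$, we may assume that $N\in\mathbb Z$ and that $L=\nu^*[\ell]$ is minimized over $\mathbb Z$ at $0$.

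Since $L$ is convex and Lipschitz,
$$\sum_{x\ge1}(L(\pm x)-L(0))w^x=\frac{w\,m_\pm(w)}{(1-w)^2},$$
where $m_\pm$ have nonnegative summable coefficients. Define $g$ on $x\ge0$ and $k$ on $x\le-1$, both zero elsewhere, by
$$
\sum_{x\ge0}g(x)w^x=\frac{m_+(w)}{(1-w)^2\bar\alpha(w)},\qquad
\sum_{x\ge1}k(-x)w^x=\frac{w\,m_-(w)}{(1-w)^2\beta(w)}.
$$
They solve (3). By (13), they are nonnegative and grow at most linearly. The law $\nu^*$ has a finitely supported convolution inverse, so (4) holds on $\mathbb Z$. Lemma 2 now gives $N^*\preceq N$.

*Variance.* Differentiating the logarithm of (5) twice in $t=\log z$ gives the sum in (6). The nonprincipal zeros contribute $O(1)$. The principal zeros are $e^{t(\pm\epsilon)}$ for an analytic function $t(\epsilon)=\epsilon/\mu+O(\epsilon^2)$. Each contributes $\mu^2/\epsilon^2\pm c/\epsilon+O(1)$, with opposite signs and the same $c$.

*Further pairs.* Let $\pi$ be the stated Laurent sequence. The zero at $1$ cancels, so $\pi$ decays geometrically as required in (12). Privacy and (12) give $|\nu^*(P-Q)|\le\epsilon(1+O(\epsilon))\Gamma$. Hence
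$$|\nu^*(\tilde P-\tilde Q)|\le\epsilon(\|\pi\|_1+O(\epsilon))\Gamma.$$
Both $\nu^*\tilde P$ and $\nu^*\tilde Q$ equal $(1+O(\epsilon))\Gamma$. Since $\|\pi\|_1<1$, this proves privacy for small $\epsilon$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Let $\tau_+$ be the first $n\ge1$ with $S_n>0$, and let $\tau_-$ be the first with $S_n\le0$. Put
$$H_\pm^r(dx)=\mathbb E\big[r^{\tau_\pm};\ \tau_\pm<\infty,\ S_{\tau_\pm}\in dx\big].$$
We use two classical identities for a walk with a density [14, Chapters XII and XVIII]:
$$
I-rP=(I-H_+^r)(I-H_-^r),\qquad 0<r\le1, \tag{14}
$$
$$
1-\int e^{tx}H^r_\pm(dx)=\exp\Big(-\sum_{n\ge1}\frac{r^n}n\,\mathbb E[e^{tS_n};\ \pm S_n>0]\Big). \tag{15}
$$
The second holds for $r<1$ and $\pm\operatorname{Re}t\le0$. It is an identity of power series in $r$, so it extends to larger $r$ whenever the sum converges absolutely.

*Factorization at $r=e^\epsilon$.* The tilted law $e^{\epsilon-\theta z}P(dz)$ is a probability law, and it has positive mean by (7) and convexity. Its ladder measures at $r=1$ are $e^{-\theta x}H_\pm^{e^\epsilon}(dx)$, and the ascending one has mass $1$. Apply (14) to the tilted law and multiply by $e^{\theta x}$. This shows that (14) holds for $r=e^\epsilon$. It also shows that $H_-^{e^\epsilon}$ has mass below $1$ and an exponential tail.

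Write $H=H_+^{e^\epsilon}$. It has the density
$$
h(x)=e^\epsilon\int p(x-y)\,G_0(dy),\qquad G_0=\sum_{n\ge0}e^{\epsilon n}\Pr(S_n\in\cdot\,,\ \tau_+>n), \tag{16}
$$
for $x>0$. The measure $G_0$ lives on $(-\infty,0]$. It is finite because $\Pr(S_n\le0)\le(\mathbb Ee^{-t_0Z})^n$. So $H$ has a finite second moment, and $\int e^{-\theta x}h(x)\,dx=1$.

Put $a_\pm=I-H_\pm^{e^{-\epsilon}}$ and $b_\pm=I-H_\pm^{e^\epsilon}$. Then
$$A=e^\epsilon a_+a_-,\qquad B=-b_+b_-.$$
The inverses $a_\pm^{-1}$ and $b_-^{-1}$ are geometric series. They are positive measures with finite second moments.

*Part (a).* Let $\mathsf e$ be the law of $-\mathcal E/\theta$, and put
$$\nu^*=c\,\mathsf e\,a_+^{-1}b_-^{-1},$$
where $c$ normalizes the mass. By (15), this is the law of (8), and (9) is the compound Poisson variance formula.

Define
$$q(x)=\int_x^\infty e^{-\theta(y-x)}h(y)\,dy\qquad(x\ge0).$$
Then $q(0)=1$. The density of $(H-I)\mathsf e$ is therefore zero on $x<0$, and it equals $\theta q$ on $x>0$. Identifying $q$ with the measure $q(x)\,dx$, we get
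$$
\alpha=ce^\epsilon\,\mathsf e\,a_-b_-^{-1},\qquad\beta=c\theta\,q\,a_+^{-1}. \tag{17}
$$
The second is nonnegative. So is the first, because
$$a_-b_-^{-1}=I+\big(H_-^{e^\epsilon}-H_-^{e^{-\epsilon}}\big)b_-^{-1}\ge0.$$

*Part (b).* Let $\ell$ be as in Lemma 2(b), translated so that $L$ is minimized at $0$. The functions $L_\pm$ are nonnegative, convex, Lipschitz and continuously differentiable.

Every continuous $\phi$ of at most quadratic growth satisfies $\phi=\mathsf e[\phi]+\mathsf e[\phi]'/\theta$. Thus $\nu^*$ acts injectively on such functions, and (3) implies (4).

Take
$$g=(ce^\epsilon)^{-1}a_-^{-1}b_-\big[L_++L_+'/\theta\big].$$
Integration by parts and (17) give $\alpha[g]=L_+$. The function in brackets is nonnegative and nondecreasing. Since $H_-^{e^\epsilon}$ lives on the negative half-line and has mass below $1$, we get $g\ge0$. This step does not use (10).

By (16), condition (10) passes from $p$ to $h$. That is, $q'=\theta q-h\le0$. So $q$ is the tail function of a probability law on $(0,\infty)$. Its renewal measure $U$ satisfies $U[0,y]=O(1+y)$, and $Uq$ is Lebesgue measure on $[0,\infty)$. Put
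$$u=\theta^{-1}U[-L_-'],\qquad k=c^{-1}a_+[u].$$
Then $\theta q[u](x)=-\int_0^\infty L_-'(x+y)\,dy=L_-(x)$, so $\beta[k]=L_-$. The function $u$ is nonnegative and nonincreasing, so $k\ge0$. Both $g$ and $k$ are continuous and grow at most linearly. Lemma 2 proves (b).

*Part (c).* Let $T$ be an independent variable with law $\bar q=q/\|q\|_1$. Replace $g$ by $\bar q[g]$, and take $k=(c\theta\|q\|_1)^{-1}a_+[L_-]$. Both are nonnegative. They solve (3) with right sides $\bar q[L_\pm]$, so $A[g]+B[k]=\bar q[\ell]-L(0)$.

Lemma 2 gives $N^*\preceq N+T$ for every private $N$ with finite mean. Therefore
$$\operatorname{Var}N^*-V\le\mathbb ET^2\le\frac{\int y^3h(y)\,dy}{3\int ye^{-\theta y}h(y)\,dy}.$$
The numerator is finite by (16) and decreases as $\epsilon$ decreases. The denominator stays bounded below because $h\ge p$ on $(0,\infty)$. ∎

*Corollary 1.* In (a), condition (7) holds for every $\epsilon$, and monotonicity gives (10). Here $H_+^r=rP$ and $H_-^r=0$, which gives the stated law.

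In (b), condition (7) holds for small $\epsilon$, and $\theta\to0$ as $\epsilon\to0$. The hazard rate $p(x)/\Pr(Z>x)$ is continuous and positive on $[0,\infty)$ and tends to infinity. So it exceeds $\theta$ for small $\epsilon$, which implies (10). ∎

## Appendix D. Proof of Theorem 3

Scale so that $s=1$. Put
$$\lambda=\sqrt{\mu^2-2\epsilon},\qquad\theta=\mu-\lambda,\qquad\Lambda=\frac{2\pi^2}{\epsilon\mu^2}.$$
We must show that $N^*$ has minimum variance exactly when $\Lambda\ge1$. Keep the notation of Appendix C. A hat denotes the Laplace transform on $[0,\infty)$.

Let $w$ solve the renewal equation $w=h*w+2y/\theta-y^2$ on $y\ge0$. It is continuously differentiable and of exponential order, with $w(0)=0$ and $w'(0)=2/\theta$. For large $t$,
$$
\hat w(t)=\frac{2(t-\theta)}{\theta t^3(1-\hat h(t))}. \tag{18}
$$
Since $\hat q=(1-\hat h)/(t-\theta)$, this says that $\theta\,q*w=y^2$. Put $u(x)=w(-x)\mathbb 1\{x<0\}$. Put also $v=w-h_0*w$, where $h_0$ is the density of $H_+^{e^{-\epsilon}}$.

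*Step 1: it suffices to prove $v\ge0$.* Take $\ell(x)=(x-\mathbb EN^*)^2$, so that $L(x)-L(0)=x^2$. The function $g$ of Appendix C is nonnegative. The function $k=c^{-1}a_+[u]$ solves $\beta[k]=L_-$, and it is nonnegative if $v$ is.

It remains to check the growth of $k$. If $v\ge0$, then $w=\sum_nh_0^{*n}*v\ge0$. Since $q$ is bounded below on $[0,1]$, the identity $\theta\,q*w=y^2$ gives $\int_y^{y+1}w=O(1+y^2)$. By (16), $h(x)=O(e^{-x})$, so the renewal equation gives $w=O(1+y^2)$. Lemma 2(a) now yields $V_0=\operatorname{Var}N^*$.

*Step 2: two sufficient conditions.* Let $p_n$ be the density of $S_n$, and put
$$W_\pm(x)=\sum_{n\ge1}\frac xn\,e^{\pm\epsilon n}p_n(x),$$
$$J=3-e^{\theta x}+W_+-W_-,\qquad J_0=2-e^{\theta x}+W_+.$$
By (15) and (18), the logarithmic derivatives of $\hat v=(1-\hat h_0)\hat w$ and of $t\hat w$ are $-\hat J$ and $-\hat J_0$. Hence
$$y\,v(y)=(J*v)(y),\qquad y\,w'(y)=(J_0*w')(y).$$
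All four functions $v,w',J,J_0$ are positive just to the right of $0$. If $J\ge0$, the first equation shows that $v$ has no first positive zero, so $v\ge0$. If $J_0\ge0$, the second shows that $w$ is increasing, and again $v\ge0$.

*Step 3: Poisson summation.* As a function of real $n>0$, the expression $(x/n)p_n(x)$ is the inverse Gaussian density. Its Laplace transform at $z$ is $\exp(-x(\sqrt{\mu^2+2z}-\mu))$. Since $2\epsilon<\mu^2$, the summands of $W_\pm$, extended by zero, are Schwartz functions of $n$. Poisson summation gives
$$
W_\pm(x)=\sum_{j\in\mathbb Z}\exp\Big(-x\big(\sqrt{\mu^2\mp2\epsilon+4\pi ij}-\mu\big)\Big). \tag{19}
$$
The term $j=0$ of $W_+$ is $e^{\theta x}$. Write the modulus of the $j$th term as $\exp(-\theta x\,d^\pm_{|j|})$.

The number $\xi=\operatorname{Re}\sqrt{a+4\pi ij}$ satisfies $\xi^2(\xi^2-a)=4\pi^2j^2$. Put $\kappa=\theta/\mu\in(0,1)$, so that $2\epsilon=\mu^2\kappa(2-\kappa)$. Then $d=d_j^\pm$ solves
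$$
\Phi^\pm(d,\kappa):=(1+d\kappa)^2\Big(\frac{d(2+d\kappa)}{2-\kappa}\pm1\Big)=j^2\Lambda.
$$
We use four facts.

- For $d\ge0$, the function $\Phi^\pm$ increases in $d$ and in $\kappa$ wherever it is positive. So $\Phi^\pm(d,\kappa)\le j^2\Lambda$ implies $d_j^\pm\ge d$.
- We have $d_j^-\ge d_j^+$, and $d_1^+\ge0$ if and only if $\Lambda\ge1$.
- For $j\ge l\ge1$, we have $1+d_j^+\ge\sqrt{j/l}\,(1+d_l^+)$. Indeed, $\gamma=\theta(1+d_j^+)$ solves $\gamma(\gamma+\lambda)^2(\gamma+2\lambda)=4\pi^2j^2$, and the left side divided by $\gamma^4$ is decreasing.
- By convexity, $\sum_{j\ge l}e^{-a\sqrt j}\le\int_{l-1/2}^\infty e^{-a\sqrt y}\,dy=2a^{-2}(1+a')e^{-a'}$, where $a'=a\sqrt{l-1/2}$.

*Step 4: the case $\kappa\ge0.04$.* Since $\epsilon\le1/2$,
$$\Lambda=\pi^2\kappa(2-\kappa)/\epsilon^2\ge39\kappa(2-\kappa).$$
The right side is concave in $\kappa$, while $\Phi^+(1.4,\kappa)$ is convex. At $\kappa=0.04$ their values are above $3.05$ and below $2.76$, respectively. At $\kappa=1$ they are $39$ and below $33.2$. Thus $d_1^+\ge1.4$, and so $1+d_j^+\ge2.4\sqrt j$ for all $j\ge1$.

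For $\theta x\le\log2$, we have $J_0\ge W_+\ge0$. For $\theta x\ge\log2$, (19) gives
$$J_0\ge2-4\sum_{j\ge1}2^{-2.4\sqrt j}\ge2-4(0.49)>0.$$

*Step 5: the case $\kappa\le0.04$ and $\Lambda\ge1$.* At $\kappa=0.04$, direct substitution gives
$$\Phi^-(0.96)<0,\quad\Phi^-(1.75)<1,\quad\Phi^-(3.6)<4,\quad\Phi^+(2.2)<4,\quad\Phi^+(4.7)<9.$$
Hence $d_0^-\ge0.96$, $d_1^-\ge1.75$, $d_2^-\ge3.6$, $d_1^+\ge0$ and $d_2^+\ge2.2$. For $j\ge3$, we get $1+d_j^\pm\ge3.29\sqrt j$.

For $\theta x\le\log3$, we have $J\ge W_+-W_-\ge0$. For $\theta x\ge\log3$, (19) gives
$$
3-J\le3^{-0.96}+2\big(1+3^{-1.75}+3^{-2.2}+3^{-3.6}\big)+12\sum_{j\ge3}3^{-3.29\sqrt j}.
$$
The three terms are below $0.35$, $2.51$ and $0.05$. So $J>0$. Steps 1–5 prove optimality when $\Lambda\ge1$.

*Step 6: failure when $\Lambda<1$.* Now $t_1=\mu-\sqrt{\lambda^2+4\pi i}$ has $0<\operatorname{Re}t_1<\theta$ and satisfies $e^\epsilon\mathbb Ee^{-t_1Z}=1$. In the transform of (14), the descending factor does not vanish at $t_1$, because $|\int e^{-t_1x}H_-^{e^\epsilon}(dx)|<1$. Hence $\hat h(t_1)=1$, and (18) has a pole at $t_1$. On the other hand, (18) is analytic at every positive real $t$.

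Landau's theorem [21] states that the Laplace transform of a nonnegative function is singular at its abscissa of convergence. So $w$ must be negative on some interval.

Choose a bounded function $\psi\ge0$ with compact support in $\{u<0\}$ and positive integral. Put
$$\chi=\Big(\sum_{n\ge0}H^n\psi\Big)\mathbb 1\{x<0\}.$$
This is bounded and compactly supported, and $(I-H)\chi=\psi$ on $x<0$. For small $\eta>0$, the measure $\mathsf e'=\mathsf e-\eta\chi$ is nonnegative. Also $(H-I)\mathsf e'\ge0$: it equals $\eta\psi$ on $x<0$ and $H\mathsf e'$ on $x>0$. So replacing $\mathsf e$ by the normalization of $\mathsf e'$ in $\nu^*$ preserves (2).

On $x<0$, the renewal equation reads $H[u]-u=x^2+2x/\theta$. This function has zero integral against $\mathsf e$. Therefore
$$\int\big((x+1/\theta)^2-1/\theta^2\big)\,d\mathsf e'=\eta\int u\psi<0.$$
The replacement has variance below $1/\theta^2$, so it strictly lowers the variance of the noise. ∎

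## Appendix E. Proof of Theorem 4

Put $\mathcal Df=\frac12f''-\mu f'$ and
$$C_\pm=\int_0^1e^{\pm\epsilon t}\,\mathcal G(t\mu,t)\,dt.$$
The heat equation gives, in the sense of distributions,
$$B=(\epsilon+\mathcal D)C_+,\qquad A=e^\epsilon(\epsilon-\mathcal D)C_-.$$
So every density with $|\mathcal Df|\le\epsilon f$ is private. The density $f^\circ$ of $N^\circ$ is continuously differentiable. It satisfies $\mathcal Df^\circ/f^\circ=\epsilon,-\epsilon,\epsilon$ on three consecutive intervals, the first of which is empty when $2\epsilon\le\mu^2$. Hence $N^\circ$ is private.

Conversely, let $\nu$ be private, and let $f$ be the normalized density of $\nu C_+C_-$. The same identities give $|\mathcal Df|\le\epsilon f$. The normalized time weights in $C_\pm$ have means summing to $1$ and variances at most $1/12$. So the variance of $f$ exceeds that of $\nu$ by at most $1+\mu^2/6$. It remains to show that $f$ has variance at least $\operatorname{Var}N^\circ$.

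The density $f$ is positive and vanishes at infinity. The function $\Gamma=\frac12f'-\mu f$ has integrable derivative, so it also vanishes at infinity. Regard $f$ and $\Gamma$ as functions of the quantile level $u\in[0,1]$. Then $\Gamma$ is $\epsilon$-Lipschitz, vanishes at both ends, and
$$\frac{d}{du}f^2=4(\Gamma+\mu f).$$
The corresponding function $\Gamma^\circ$ has slopes $\epsilon,-\epsilon,\epsilon$. So there is $u_0$ such that $\Gamma\le\Gamma^\circ$ on $[0,u_0]$ and $\Gamma\ge\Gamma^\circ$ on $[u_0,1]$. When $2\epsilon\le\mu^2$, we may take $u_0=0$.

Put $K=f^2-(f^\circ)^2$. On $[u_0,1]$, we have $K'\ge0$ wherever $K>0$. Since $K(1)=0$, this forces $K\le0$ there.

On $[0,u_0]$, we have $K'\le2\mu K/f^\circ$ wherever $K>0$. Thus $\max(K,0)\,e^{-2\mu x^\circ(u)}$ is nonincreasing, where $x^\circ$ is the quantile function of $N^\circ$. This quantity tends to $0$ as $u\to0$. Indeed, $K=O(u)$, while $u$ is proportional to $e^{(\mu+\lambda_+)x^\circ}$ near $0$ and $\lambda_+>\mu$. So $K\le0$ there too.

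Hence $f\le f^\circ$ at every quantile level. Any two quantiles of $f$ are therefore at least as far apart as the corresponding quantiles of $f^\circ$, which proves the variance inequality. ∎

## Appendix F. Proof of Theorem 5

Let $P=\mathcal G(0,s^2)$, and put $C_\nu(r)=\sup\{\nu(\Omega):|\Omega|\le2r\}$. Let $\eta$ be symmetric and unimodal, that is, a mixture of uniform laws on $[-a,a]$ with $a\ge0$. We claim that
$$
C_\nu\le C_\eta\quad\Longrightarrow\quad C_{\nu P}(r)\le(\eta P)[-r,r]. \tag{20}
$$

Let $|\Omega|\le2r$, put $g(x)=P(\Omega-x)$, and let $g^*$ be its symmetric decreasing rearrangement. Integrating over level sets gives $\int g\,d\nu\le\int g^*\,d\eta$. Riesz's inequality [22, Chapter 3] states that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when three nonnegative functions are rearranged. It gives
$$\int_{-a}^ag^*(x)\,dx\le\int_{-a}^aP([-r,r]-x)\,dx.$$
Dividing by $2a$ and mixing over $a$ proves (20). The case $a=0$ follows by a limit.

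Convolution with $P$ preserves symmetric unimodality, and $\Psi$ is concave and nondecreasing. So every $N_n$ is symmetric and unimodal. Put $F_n(r)=\Pr(|N_n|\le r)$. By (20) and induction, $F_{n+1}\le F_n$.

An $(\epsilon,\delta)$-private law $\nu$ satisfies $\nu(\Omega)\le\Psi((\nu P)(\Omega))$. So (20) and induction also give $C_\nu\le F_n$ for all $n$. Such a law exists by Theorem 4. Hence the sequence $N_n$ is tight and converges to a limit $N_\infty$ with the stated optimality.

Let $\nu$ now be the law of $N_\infty$. Passing to the limit gives $\nu[-r,r]=\Psi((\nu P)[-r,r])$. Thus $\nu$ consists of an atom of mass $\delta$ at $0$ and a part whose density with respect to $\nu P$ takes the values $e^\epsilon$, $e^{-\epsilon}$ and $0$. The value $0$ is taken on a set of $\nu P$-mass $\delta$. Both privacy inequalities follow. ∎

## Appendix G. Proof of Theorem 6

For (a), integrate $e^{ty}$ against (2), cancel $\mathbb Ee^{tN}$, and use continuity at $|t|=1/b$.

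For (b), let $f=e^{-\psi}$ be the noise density. The Laplace factor gives $|\psi'|\le1/b$. Log-concavity and the Gaussian factor give $0\le\psi''\le1/w^2$. With $t=\psi'(y)$, Taylor's theorem yields
$$e^{tx-x^2/(2w^2)}\le f(y-x)/f(y)\le e^{tx}.$$
Integrate against a prior and apply Jensen's inequality under its exponential tilt. The output density divided by $f(y)$ then lies between $M(t)e^{-m_b/(2w^2)}$ and $M(t)$, where $M$ is the moment generating function of that prior. Comparing the two priors proves (b).

For (c), we have $\epsilon(b)\le\Delta/b+m_1/(2b^2)$ when $b\ge1$. Taking $w^2=\epsilon^{-3/2}$ and a suitable $b=(1+o(1))\Delta/\epsilon$ in (b) gives the upper bound.

For the lower bound, fix a pair with mean difference $\mu\ne0$. Take centered private noises $N_\epsilon$ with variance $O(\epsilon^{-2})$. Along a subsequence, $\epsilon N_\epsilon$ converges weakly to a law $\nu_0$. Test (2) against $g(\epsilon y)$, where $g\ge0$ is smooth and compactly supported. Expanding in $\epsilon$ gives
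$$\Big|\mu\int g'\,d\nu_0\Big|\le\int g\,d\nu_0.$$
So $\nu_0$ has an absolutely continuous density with $|\mu f'|\le f$. Its distribution function $F$ therefore satisfies $|\mu|f\le\min(F,1-F)$. Laplace noise of scale $|\mu|$ attains equality, so comparing quantiles as in Appendix E shows that $\nu_0$ has variance at least $2\mu^2$. Fatou's lemma and a supremum over pairs finish the proof. ∎
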